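# When Does an Estimated Scale Permit the Stein Effect? A Necessary and Sufficient Condition for Elliptical Location Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $z$ have a $p$-variate elliptical density with location $\theta$ and a finite covariance matrix known up to a factor $\tau^2$. Let the remaining information about $\tau^2$ come from an arbitrary independent experiment that does not involve $\theta$. We prove that $z$ is inadmissible under quadratic loss if and only if $p\ge3$ and the constant zero is an inadmissible estimator of $\tau^2$, under squared error, in that experiment. For dominated experiments, the gains that minimax estimators can achieve as $\theta\to\infty$ are determined, with a sharp constant, by the gains achievable over zero. If the experiment consists of one observation $\tau^2V$, where $V>0$ has a known density $q$ and $v^3q(v)$ is eventually monotone, the condition on the experiment becomes $\int^\infty v^5q(v)^2dv<\infty$. For nonelliptical errors with three moments the criterion remains necessary, and it is sufficient when the scale is bounded.

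## 1. Introduction

This paper determines which independent sources of information about an unknown scale allow the usual estimator of a location vector to be improved. Its starting point is a note, cited below as [N], which extends the minimax estimators of Berger (1975) to an unknown scale. There the scale is estimated by a linear combination of chi-squares, and the closing remarks suggest that other estimators will serve when their distributions permit integration by parts.

In our model $z\in\mathbb R^p$ and $y$ are observed independently. The observation $y$ lies in any measurable space and has distribution $P_\eta$, where $\eta$ ranges over any set. The density of $z$ is
$$|\Sigma|^{-1/2}\tau^{-p}f_\eta\big((z-\theta)'\Sigma^{-1}(z-\theta)/\tau^2\big),\qquad \tau=\tau(\eta)>0. \tag{1.1}$$
Here $\theta\in\mathbb R^p$ and $\eta$ are unknown, $\Sigma$ is known and positive definite, and $f_\eta$ is normalized so that $\operatorname{Cov}z=\tau^2\Sigma$. We assume that $(z-\theta)'\Sigma^{-1}(z-\theta)/\tau^2$ is uniformly integrable over $\eta$. This is automatic when the shape $f_\eta$ is fixed, as for the normal scale mixtures of [N].

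For known scale, the role of the condition $p\ge3$ goes back to Stein (1956, 1959), James and Stein (1961) and Brown (1966). For unknown scale, dominating estimators were given by James and Stein (1961) and Baranchik (1970) in the normal case, and by Bravo and MacGibbon (1988) and Tan and Gleser (1992) for scale mixtures. Brandwein and Strawderman (2012) survey models with a spherically symmetric residual vector, and Maruyama and Strawderman (2020) obtain admissibility results for them. Efron and Morris (1976) and Kubokawa et al. (1993) use estimators of dispersion parameters to improve shrinkage rules of a given form. These papers work with specified kinds of scale information. We know of no earlier condition that is both necessary and sufficient for a general experiment $\{P_\eta\}$.

Section 2 gives such a condition: some statistic must estimate $\tau^2$ better than the constant zero does. For normal errors, sufficiency follows from the classical James–Stein calculation. The main point is necessity. From any estimator that dominates $z$, with no smoothness or equivariance assumed, we extract an estimator of $\tau^2$ that dominates zero. Thus either $z$ is the only minimax estimator, or it is dominated by an estimator of the form used in [N].

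Section 3 works out the condition in three situations, with $p\ge3$.

* If $y=\tau^2V$ with $V>0$ of known density, an explicit recursion decides the question. A finite mean of $V$ is not sufficient, and a finite variance is not necessary.
* If $y\sim N_n(m,\tau^2I)$ with $m$ in a known set, the Stein effect occurs exactly when that set is not dense.
* If $\tau^2$ is the random-effect variance in the one-way ANOVA that motivates [N], and the error variance is also unknown, then $z$ is admissible.

Section 4 treats nonelliptical errors.

## 2. Minimax Estimators

We estimate $\theta$ under the loss
$$(\delta-\theta)'Q(\delta-\theta)/\tau^2, \tag{2.1}$$
with $Q$ known and positive definite. By convexity it suffices to consider nonrandomized estimators $\delta(z,y)$. Write $|x|_Q^2=x'Qx$ and
$$\Delta(\theta)=E_{\theta,\eta}\big[\,|z-\theta|_Q^2-|\delta-\theta|_Q^2\,\big],$$
suppressing $\eta$ where no confusion can arise. A *statistic* will mean a function of $y$ alone. The gain of a statistic $w$ over zero is
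$$D(w,\eta)=\tau^4-E_\eta(w-\tau^2)^2 .$$
We say that *zero is inadmissible* if some $w$ has $D(w,\eta)\ge0$ for all $\eta$, with strict inequality for some $\eta$. Replacing $w$ by $w^+$, we may assume $w\ge0$. Then $D\ge0$ is the case $b=2$ of the inequality
$$E_\eta w^2\le b\,\tau^2E_\eta w<\infty . \tag{2.2}$$
Put $\rho(x)^2=x'\Sigma^{-1}Q^{-1}\Sigma^{-1}x$ and
$$\delta_{a,c}(z,w)=\Big(I_p-\frac{cw}{aw+\rho(z)^2}\,Q^{-1}\Sigma^{-1}\Big)z. \tag{2.3}$$
This is the estimator of [N] with $h(u)=c/(a+u)$.

**Theorem 2.1.** *In model (1.1) with loss (2.1), $z$ is minimax, and the following are equivalent.*

(i) *$z$ is inadmissible.*

(ii) *Some minimax estimator differs from $z$ with positive probability at some $(\theta,\eta)$.*

(iii) *$p\ge3$ and zero is inadmissible.*

*Moreover, let $p\ge3$, let $w\ge0$ satisfy (2.2) for all $\eta$, and let $0<c<2(p-2)/b$. Then for all sufficiently large $a$ the estimator (2.3) is minimax, and its risk is strictly smaller than that of $z$ wherever $E_\eta w>0$.*

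The correspondence is also quantitative. In the spirit of Berger (1976), measure the gain at infinity by
$$\gamma(\delta,\eta)=\liminf_{|\theta|\to\infty}\rho(\theta)^2\Delta(\theta).$$

**Theorem 2.2.** *In the same setting let $p\ge3$, and suppose that all $P_\eta$ are dominated by one $\sigma$-finite measure. For every minimax estimator $\delta$ there is a statistic $w\ge0$ such that*
$$\gamma(\delta,\eta)\le(p-2)^2D(w,\eta)\quad\text{for all }\eta .$$
*Conversely, if $w\ge0$ has $D(w,\eta)\ge0$ for all $\eta$, and $0<c<p-2$, then for large $a$ the estimator (2.3) is minimax and*
$$\gamma(\delta_{a,c},\eta)\ge c(p-2)D(w,\eta)\quad\text{for all }\eta .$$

Hence the gain at infinity of any minimax estimator is matched, simultaneously in $\eta$ and up to a factor arbitrarily near one, by a minimax estimator of the form (2.3).

Three lemmas precede the proofs. The first shows that only small values of the scale matter.

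**Lemma 2.1.** *Suppose a statistic $N$ with values in $[0,\infty]$ satisfies (2.2) for all $\eta$ with $\tau(\eta)\le T$, and $E_\eta N>0$ for one such $\eta$. Then zero is inadmissible.*

PROOF. Let $K=bT^2$ and $U=\min(N,K)$. Since $N-U\le N^2/(4K)$, for $\tau\le T$ we have $EU\ge\frac34EN$, and so $EU^2\le2b\tau^2EU$. For $\tau>T$ we have $EU^2\le K\,EU\le b\tau^2EU$. Thus $w=U/(2b)$ satisfies $D(w,\eta)\ge\tau^2E_\eta w$ for every $\eta$. Q.E.D.

Replacing $z,\theta,Q$ by $\Sigma^{-1/2}z,\ \Sigma^{-1/2}\theta,\ \Sigma^{1/2}Q\Sigma^{1/2}$, we work from now on in the canonical form
$$\Sigma=I_p,\qquad\rho(x)^2=x'Q^{-1}x.$$
Let $\xi=z-\theta$. The letter $C$ denotes finite constants that do not depend on $\theta$, on $\eta$, or on the dilation $L$ below.

Call $\pi$ a *weight* if it is positive and integrable on $\mathbb R^p$ and $\log\pi$ is Lipschitz, say with constant $\ell$. For vector fields put $\|v\|^2=\int|v|_Q^2/\pi\,dx$. Given $\delta=z+g(z,y)$ and $L\ge1$, define
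$$N_L(y)=L\Big(\int\pi(x)|g(Lx,y)|_Q^2\,dx\Big)^{1/2},$$
$$\alpha_L=e^{-\ell\sqrt p\,\tau/L},\qquad\beta_L=L\,\big\|E[\xi\,\pi(\cdot-\xi/L)]\big\| .$$
The quantity $N_L$ measures how much $\delta$ alters $z$ when $y$ is observed. It does not involve $\eta$, so it is a statistic, and it will supply our estimator of $\tau^2$. The next lemma uses the averaging argument of Blyth (1951) and Brown and Hwang (1982), but retains $N_L$ instead of maximizing over it.

**Lemma 2.2.** *If, at $\eta$, the risk of $\delta$ is bounded in $\theta$ and $\beta_L<\infty$, then $EN_L^2<\infty$ and*
$$L^2\int\pi(x)\Delta(Lx)\,dx\le2\beta_L\,EN_L-\alpha_L\,EN_L^2\le\beta_L^2/\alpha_L . \tag{2.4}$$

PROOF. We have $\Delta(\theta)=-E[2\xi'Qg(\theta+\xi,y)+|g(\theta+\xi,y)|_Q^2]$, and $E|g(\theta+\xi,y)|_Q^2$ is bounded in $\theta$. By Fubini's theorem and independence, the left side of (2.4) equals
$$-2L^2E\int g(Lx,y)'Q\,E[\xi\pi(x-\xi/L)]\,dx-L^2E\int|g(Lx,y)|_Q^2\,E[\pi(x-\xi/L)]\,dx ,$$
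and both terms are finite. The first is at most $2\beta_LEN_L$ by the Cauchy–Schwarz inequality. In the second, Jensen's inequality gives $E\pi(x-\xi/L)\ge\pi(x)Ee^{-\ell|\xi|/L}\ge\alpha_L\pi(x)$. Completing the square gives the last inequality. Q.E.D.

We shall use the weights
$$\pi(x)=\min\{1,\ \rho(x)^{-k},\ M^{p+1-k}\rho(x)^{-p-1}\},\qquad0<k<p+1,\quad M>1. \tag{2.5}$$
Let $\kappa$ be the constant for which $\int\phi(\rho(x))dx=\kappa\int_0^\infty\phi(r)r^{p-1}dr$. Since $|\nabla\rho|_Q=1$,
$$\mathcal I:=\|\nabla\pi\|^2=\kappa\Big[k^2\int_1^Mr^{p-3-k}dr+\frac{(p+1)^2}{3}M^{p-2-k}\Big]. \tag{2.6}$$
The tail exponent $p+1$ is chosen so that no moment of $\xi$ beyond the second is needed.

**Lemma 2.3.** *For each weight (2.5), $\beta_L\le C\tau^2$. For each $\eta$, $\beta_L\to\tau^2\mathcal I^{1/2}$ as $L\to\infty$.*

PROOF. Write $\xi=R\omega$, with $\omega$ uniform on the unit sphere and independent of $R=|\xi|$. Let $\zeta$ be uniform in the unit ball. By the divergence theorem,
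$$v_r(x):=E\,\nabla\pi(x+r\zeta)=\frac pr\,E[\omega\,\pi(x+r\omega)] . \tag{2.7}$$
Therefore $L\,E[\xi\pi(x-\xi/L)]=-E[R^2v_{R/L}(x)]/p$, where $ER^2=p\tau^2$. By Minkowski's inequality and dominated convergence, it suffices to prove
$$\sup_{r>0}\|v_r\|<\infty,\qquad\lim_{r\to0}\|v_r-\nabla\pi\|=0 .$$
For $r\le1$ we have $|v_r|\le C\pi$, and $v_r\to\nabla\pi$ almost everywhere as $r\to0$. This proves the limit, and the bound for $r\le1$.

For $r>1$ let $A_r(x)=E\pi(x+r\omega)$, so that $|v_r|\le pA_r/r$. The weight $\pi$ is bounded above and below by multiples of $(1+|x|)^{-p-1}$. Thus $A_r\le C\pi$ on $\{|x|\ge2r\}$. Since $P(|x+r\omega|\le t)\le C(t/r)^{p-1}$, we also have
$$\sup_xA_r(x)\le C\sum_{j\ge0}2^{-j(p+1)}(2^j/r)^{p-1}\le Cr^{1-p}.$$
Finally, $\int A_r=\int\pi$, and $1/\pi\le Cr^{p+1}$ on $\{|x|<2r\}$. Hence
$$\int A_r^2/\pi\le C+Cr^{p+1}r^{1-p}\le Cr^2,$$
which gives $\|v_r\|\le C$. Q.E.D.

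PROOF OF THEOREM 2.1. The risk of $z$ is constant. If an estimator had smaller maximum risk, then at a fixed $\eta$ the left side of (2.4) would tend to infinity with $L$. By Lemma 2.3 the right side stays bounded. So $z$ is minimax, and $\delta$ is minimax exactly when $\Delta\ge0$ everywhere. In particular (i) implies (ii).

*(ii) implies (iii).* Let $\delta=z+g$ be minimax, with $g\ne0$ with positive probability at $(\theta_0,\eta_0)$. As $z$ has a density,
$$E_{\eta_0}\int|g(x,y)|_Q^2\,dx>0. \tag{2.8}$$
Fix a weight (2.5), and take $L=1$ and $T=\tau(\eta_0)$. Lemmas 2.2 and 2.3 give
$$E_\eta N_1^2\le2Ce^{\ell\sqrt p\,T}\,\tau^2E_\eta N_1<\infty\qquad\text{whenever }\tau(\eta)\le T .$$
By (2.8), $E_{\eta_0}N_1>0$. Lemma 2.1 shows that zero is inadmissible.

Suppose now that $p\le2$. The estimator $z+g/2$ has gain $\frac12\Delta+\frac14E|g|_Q^2$. Applying (2.4) to it at $\eta_0$ gives
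$$\frac14\int\pi(\theta/L)\,E|g(\theta+\xi,y)|_Q^2\,d\theta\le L^{p-2}\beta_L^2/\alpha_L .$$
Let $L\to\infty$. By Fatou's lemma and Lemma 2.3, the quantity in (2.8) is at most $4\tau^4\mathcal I$. By (2.6), $\mathcal I\le\kappa(k+3M^{-k})$, which can be made arbitrarily small. This contradicts (2.8), so $p\ge3$.

*(iii) implies (i).* It suffices to prove the last assertion of the theorem. Let $\xi^*=R^*\zeta$, where $R^*$ is independent of $\zeta$ and has law $r^2P(R\in dr)/(p\tau^2)$. As in (2.7), the divergence theorem gives the standard identity
$$E[\xi'\phi(\theta+\xi)]=\tau^2E\operatorname{div}\phi(\theta+\xi^*)$$
for smooth Lipschitz vector fields $\phi$. For $s>0$ put
$$\lambda_s(x)=\frac1{s+\rho(x)^2},\qquad H_s=E\lambda_s(\theta+\xi),\qquad K_s=E\lambda_s(\theta+\xi^*).$$
Since $\operatorname{div}(x\lambda_s(x))\ge(p-2)\lambda_s(x)$ and $\rho^2\lambda_s^2\le\lambda_s$, the estimator (2.3) satisfies
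$$\Delta(\theta)\ge2c(p-2)\tau^2E[wK_{aw}]-c^2E[w^2H_{aw}]. \tag{2.9}$$
The integrands are taken to be zero when $w=0$. They are bounded by $1/a$ and $w/a$ respectively.

We compare $H_s$ with $K_s$. The triangle inequality gives
$$\lambda_s(x)\le\big(1+\rho(x-\tilde x)/\sqrt s\,\big)^2\lambda_s(\tilde x). \tag{2.10}$$
Fix $\epsilon\in(0,1)$. By uniform integrability there is $r_0$ such that $P_\eta(|\xi^*|\le r_0\tau)\ge1-\epsilon$ for all $\eta$. For $|x|\le r_0\tau$, (2.10) and the inequality $(1+u)^2\le1+\epsilon+2u^2/\epsilon$ yield
$$H_s\le(1+\epsilon+C_\epsilon\tau^2/s)\,\lambda_s(\theta+x).$$
Integrating over such $x$ with respect to the law of $\xi^*$, we obtain
$$(1-\epsilon)H_s\le(1+\epsilon+C_\epsilon\tau^2/s)K_s . \tag{2.11}$$
Since $K_s$ decreases in $s$, (2.2) gives
$$E[w(w-b\tau^2)K_{aw}]\le K_{ab\tau^2}\,E[w(w-b\tau^2)]\le0 . \tag{2.12}$$
Combining (2.9), (2.11) and (2.12),
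$$\Delta(\theta)\ge c\,\tau^2E[wK_{aw}]\Big\{2(p-2)-c\,\frac{(1+\epsilon)b+C_\epsilon/a}{1-\epsilon}\Big\}.$$
The expression in braces is free of $\theta$ and $\eta$. It is positive if we take $\epsilon$ small and then $a$ large. Q.E.D.

PROOF OF THEOREM 2.2. We use Lemma A1.1 of Delbaen and Schachermayer (1994): for any sequence of $[0,\infty)$-valued random variables $w_n$ on a probability space, there are finite convex combinations of $w_n,w_{n+1},\dots$ that converge almost surely, as $n\to\infty$, to a $[0,\infty]$-valued limit $w$. Apply this under a probability measure dominating all $P_\eta$. Concavity of $D$ and Fatou's lemma then give
$$D(w,\eta)\ge\liminf_nD(w_n,\eta)\quad\text{for all }\eta. \tag{2.13}$$
Whenever a statistic below is infinite on a set that is null for every $P_\eta$, we redefine it as zero there.

Let $\delta$ be minimax. Take $k=p-2$ in (2.5), and put $w_L=N_L/\mathcal I^{1/2}$ for $L=1,2,\dots$. Since $\Delta\ge0$, (2.4) gives $EN_L^2\le4\beta_L^2/\alpha_L^2$, which is bounded in $L$ for each $\eta$. By Lemma 2.3 the middle member of (2.4) is therefore $\mathcal I\,D(w_L,\eta)+o(1)$. By Fatou's lemma the left member has lower limit at least
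$$\gamma(\delta,\eta)\int\pi\rho^{-2}dx\ \ge\ \gamma(\delta,\eta)\,\kappa\log M .$$
So (2.6) and (2.13) provide a statistic $w^{(M)}$ with
$$D(w^{(M)},\eta)\ge\frac{\gamma(\delta,\eta)\log M}{(p-2)^2\log M+(p+1)^2/3}\quad\text{for all }\eta .$$
A second use of (2.13), with $M\to\infty$, proves the first assertion.

For the converse, minimaxity follows from Theorem 2.1 with $b=2$. Multiply (2.9) by $\rho(\theta)^2$ and let $|\theta|\to\infty$. Fatou's lemma applies to the first term. Dominated convergence applies to the second, because (2.10) gives
$$\rho(\theta)^2w^2\lambda_{aw}(\theta+\xi)\le\big(w+\rho(\xi)\sqrt{w/a}\,\big)^2 .$$
Hence $\gamma\ge2c(p-2)\tau^2Ew-c^2Ew^2\ge c(p-2)D(w,\eta)$. Q.E.D.

## 3. Particular estimators of the scale

Throughout this section $z$ has density (1.1) with a fixed shape, and $\tau$ ranges over $(0,\infty)$. We often use the fact that $D(w,\eta)\ge0$ implies $E_\eta w^2\le4\tau^4$.

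We begin with the situation in the closing remarks of [N]. Let $y=\tau^2V$, where $V>0$ has a known density $q$, and put
$$\mu_j=E\big[V^2;\ e^j\le V<e^{j+1}\big],\qquad j\in\mathbb Z .$$

**Theorem 3.1.** *For $y=\tau^2V$ as above, $z$ is inadmissible if and only if $p\ge3$ and, for some $u_0>0$, the sequence*
$$u_n=\sum_{j=1}^n\mu_j\,u_{n-j}^2,\qquad n\ge1, \tag{3.1}$$
*is bounded. Such a $u_0$ exists whenever $\sum_{j\ge1}\mu_j^2<\infty$. If $v^3q(v)$ is eventually monotone, such a $u_0$ exists if and only if*
$$\int^\infty v^5q(v)^2\,dv<\infty . \tag{3.2}$$

The proof reduces (2.2) to a quadratic convolution inequality. For superlinear integral inequalities in general, see Kalton and Verbitsky (1999).

PROOF. Given a bounded nonnegative sequence $(d_n)_{n\in\mathbb Z}$, not identically zero, define $B_n^2=\sum_ie^{-|i|}d_{n-i}$. Then $B_n$ is positive and bounded, $B_{n-i}\le e^{|i|/2}B_n$, and
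$$\sum_ie^{-|i|}d_{n-i}^{1/2}\le\sum_ie^{-|i|}B_{n-i}\le CB_n . \tag{3.3}$$
Both directions of the proof pass through the inequality
$$\sum_{j\in\mathbb Z}\mu_jB_{n-j}^2\le C_1B_n\qquad(n\in\mathbb Z). \tag{3.4}$$
Let $X=\log V$ and $t=\log\tau^2$, and write statistics in the form $w=y\,\psi(\log y)$. Then (2.2) reads
$$E[e^{2X}\psi(t+X)^2]\le b\,E[e^X\psi(t+X)]<\infty\qquad(t\in\mathbb R). \tag{3.5}$$

*Necessity.* If zero is inadmissible, (3.5) holds with $b=2$ for some $\psi\ge0$, and its left side is at most $4$. Because $V$ has a density, $d_n=\int_{-n}^{1-n}\psi^2$ is positive for some $n$. Integrate (3.5) over $t\in[-n-1,-n+1]$. When $j\le X<j+1$, the range of $t+X$ contains $[j-n,j-n+1]$ and is contained in $[j-n-1,j-n+2]$. Therefore
$$\sum_j\mu_jd_{n-j}\le\min\Big\{8,\ 2\sum_je^{-j}\mu_j\sum_{|i|\le1}d_{n-j+i}^{1/2}\Big\}.$$
The first bound shows that both $(\mu_j)$ and $(d_n)$ are bounded. As $\mu_j\le e^{2j+2}$, it follows that $e^{-j}\mu_j\le Ce^{-|j|}$. The second bound and (3.3) now give $\sum_j\mu_jd_{n-j}\le CB_n$. Convolving with $e^{-|i|}$ and using (3.3) again yields (3.4). With $u_0=B_0/C_1$, induction gives $u_n\le B_n/C_1$, so (3.1) is bounded.

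*Sufficiency.* Suppose (3.1) is bounded. Put $d_n=u_n^2$ for $n\ge0$ and $d_n=0$ for $n<0$. Then $\sum_{j\ge1}\mu_jd_{n-j}\le d_n^{1/2}$ for all $n$, so (3.3) gives $\sum_{j\ge1}\mu_jB_{n-j}^2\le CB_n$. Also
$$\sum_{j\le0}\mu_jB_{n-j}^2\le B_n^2\sum_{j\le0}e^{j+2}\le CB_n .$$
Thus (3.4) holds. Define $\psi(x)=B_{-\lfloor x\rfloor}$, and let $n=-\lfloor t\rfloor$. When $j\le X<j+1$, $\psi(t+X)$ is within a factor $e^{1/2}$ of $B_{n-j}$. So the left side of (3.5) is at most $eC_1B_n$. Restricting $X$ to one fixed interval $[j,j+1)$ of positive probability gives $E[e^X\psi(t+X)]\ge B_n/C$. Hence (3.5) holds for some $b$, and Lemma 2.1 applies. With Theorem 2.1 this proves the first assertion.

*The integral test.* Suppose $m^2=\sum_{j\ge1}\mu_j^2<\infty$, and let $S_n=u_0^2+\dots+u_n^2$. Young's convolution inequality gives $S_n^{1/2}\le u_0+mS_{n-1}$. If $4mu_0\le1$, induction gives $S_n^{1/2}\le2u_0$, so (3.1) is bounded.

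Now let $v^3q(v)$ be eventually monotone. Since $\mu_j=\int_j^{j+1}e^{3x}q(e^x)dx$, the sequence $\mu_j$ is eventually monotone, and (3.2) is equivalent to $\sum_{j\ge1}\mu_j^2<\infty$. Suppose (3.1) is bounded. We may assume that $\mu_j$ is positive and monotone for $j\ge j_0\ge1$, since otherwise it eventually vanishes. It is bounded, because $\mu_nu_0^2\le u_n$. Hence $\mu_n\le C\mu_j$ for $j_0\le j\le n$, and so $\mu_nS_{n-j_0}\le Cu_n$. Boundedness of $u_n$ also gives $S_n\le CS_{n-j_0}$. Consequently
$$\mu_n^2\le C\,\frac{u_n^2}{S_{n-1}S_n}=C\Big(\frac1{S_{n-1}}-\frac1{S_n}\Big),$$
which is summable. Q.E.D.

**Examples.** Let $p\ge3$.

(a) If $q(v)$ is proportional to $v^{-3}(\log v)^{-r}$ for large $v$, then $z$ is inadmissible exactly when $r>\frac12$. For $\frac12<r\le1$ the Stein effect occurs although $EV^2=\infty$.

(b) If $V$ is a multiple of $1/\chi_n^2$, as in the last example of [N], then $z$ is inadmissible exactly when $n\ge5$. If $V$ has an $F$ distribution, the condition is that its denominator degrees of freedom exceed four.

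(c) Monotonicity cannot be dropped from the integral test. For $j\ge1$ take $\mu_j=1$ when $j$ is a power of two, and $\mu_j=0$ otherwise. Then (3.2) fails. Let $s(n)$ count the ones in the binary expansion of $n$. For $2^k\le n$ we have $s(n-2^k)=s(n)-1+i$, where $k+i$ is the first position at or above $k$ occupied by a one. Hence
$$\sum_{2^k\le n}4^{-s(n-2^k)}\le\tfrac{16}3\,s(n)4^{-s(n)}\le\tfrac83\,2^{-s(n)}.$$
With $u_0=3/8$, induction gives $u_n\le u_02^{-s(n)}$. So $z$ is inadmissible.

Theorem 2.1 also covers nuisance parameters. The next model may have no residual degrees of freedom at all.

**Theorem 3.2.** *Let $y\sim N_n(m,\tau^2I_n)$, where $(m,\tau)$ ranges over $\mathcal M\times(0,\infty)$ and $\mathcal M\subset\mathbb R^n$ is known and nonempty. Then $z$ is inadmissible if and only if $p\ge3$ and $\mathcal M$ is not dense.*

PROOF. Suppose $\mathcal M$ is dense and $D(w,\cdot)\ge0$. By Fatou's lemma, $E_{m,\tau}w^2\le4\tau^4$ for every $m\in\mathbb R^n$. Integrate over $m$ in any ball and let $\tau\to0$. Fatou's lemma then gives $w=0$ almost everywhere on that ball. So zero is admissible.

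If $\mathcal M$ is not dense, it misses an open ball. Translating and rescaling $y$ changes only the constant in (2.2), so assume that $|m|\ge1$ on $\mathcal M$. Put $\phi=(1-|y|^2)^+$ and $d=m/|m|$. Integration by parts gives
$$E[d'(m-y)\phi^3]=6\tau^2E[(d'y)\phi^2]\le6\tau^2E\phi^2 .$$
On the unit ball, $d'(m-y)\ge1-|y|\ge\phi/2$. Thus $w=\phi^2$ satisfies (2.2) with $b=12$, and $Ew>0$. Q.E.D.

For instance, one extra normal observation whose mean is known only to be nonnegative is enough for the Stein effect.

**Linear combinations of chi-squares.** Suppose $y=\tau^2V$, where $V=c_1\chi_m^2+c_2\chi_n^2$ with independent terms and known $c_1>0$ and $c_2$. Whatever the sign of $c_2$, the statistic $w=y^+$ satisfies (2.2) with $b=E(V^+)^2/EV^+$. So $z$ is inadmissible for $p\ge3$.

In the one-way random-effects model, however, $c_1$ and $c_2$ depend on the unknown ratio $\sigma^2/\tau^2$. The two independent sums of squares are distributed as $(\sigma^2+J\tau^2)\chi_m^2$ and $\sigma^2\chi_n^2$. Let $y$ be this pair, and suppose $Ew^2\le4\tau^4$ for all $\sigma,\tau>0$. Fix $\sigma$ and let $\tau\to0$. The density of $y$ tends to a positive limit, so Fatou's lemma gives $w=0$ almost everywhere. By Theorem 2.1, $z$ is admissible and is the only minimax estimator, for every $p$ and every size of the design.

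## 4. Other distributions

We now drop elliptical symmetry. Let $z=\theta+\tau\xi_0$, where $\xi_0$ is independent of $y$ and has a fixed density with mean zero and known positive definite covariance matrix $\Sigma$.

**Theorem 4.1.** *Suppose $E|\xi_0|^3<\infty$. If $z$ is inadmissible under (2.1), then $p\ge3$ and zero is inadmissible. The converse holds if $\sup_\eta\tau(\eta)<\infty$.*

PROOF. Reduce to $\Sigma=I_p$ and put $\xi=\tau\xi_0$. Lemmas 2.1 and 2.2 did not use symmetry, so for necessity we need only replace the two uses of Lemma 2.3.

First, given $T$, we need a weight with $\beta_1\le C\tau^2$ for $\tau\le T$. Define a measure $\nu$ by
$$\int\phi\,d\nu=E\Big[|\xi_0|^2\sum_{0\le j\le T|\xi_0|}\phi\big(j\xi_0/|\xi_0|\big)\Big],$$
the sum being over integers. Its mass $|\nu|$ is finite by the moment assumption. Following the iteration device of Rubio de Francia (1984), put
$$\pi=e^{-|\cdot|}*\sum_{n\ge0}(2|\nu|)^{-n}\nu^{*n}.$$
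This is a weight with $\ell=1$, and $\pi*\nu\le2|\nu|\pi$. For $\tau\le T$,
$$|\pi(x-\tau\xi_0)-\pi(x)|\le e\,\tau|\xi_0|\sum_{0\le j\le T|\xi_0|}\pi\big(x-j\xi_0/|\xi_0|\big).$$
Since $E\xi=0$, it follows that $|E[\xi\pi(x-\xi)]|\le2e|\nu|\tau^2\pi(x)$. So $\beta_1\le C\tau^2$, and zero is inadmissible as before.

Second, to exclude $p\le2$ we need $\beta_L\to\tau^2\mathcal I^{1/2}$ for the weights (2.5). These satisfy $\pi(\cdot-x)\le C(1+|x|)^{p+1}\pi$, and also $|\pi(\cdot-x)-\pi|\le C|x|\pi$ when $|x|\le1$. So for $p\le2$ the norm of $\pi(\cdot-x)-\pi$ in $L^2(dx/\pi)$ is at most $C|x|(1+|x|)$. For fixed $\xi$, the field $L\xi\{\pi(\cdot-\xi/L)-\pi\}$ tends in norm to $-\xi\xi'\nabla\pi$, and its norm is at most $C|\xi|^2(1+|\xi|)$. Minkowski's inequality and dominated convergence give the required limit.

For the converse we use an expansion in the manner of Stein (1956). Let $p\ge3$ and $\tau\le T$, and let $w\ge0$ dominate zero. Take
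$$\delta=z-cw\,Q^{-1}\phi(z),\qquad\phi(x)=\frac{x}{a^2+|x|^2},\qquad a\ge1,$$
and write $A=a^2+|\theta|^2$. With $C$ independent of $a$,
$$|\phi(\theta+x)-\phi(\theta)-\nabla\phi(\theta)x|\le\frac{C|x|^2}{aA}.$$
For $|x|\le\frac12\sqrt A$ this follows from Taylor's theorem, the second derivatives being at most $CA^{-3/2}$ on the segment. For larger $|x|$ it follows from $|\phi|\le1/(2a)$ and $|\nabla\phi(\theta)x|\le|x|/A$. As $\operatorname{div}\phi(\theta)\ge1/A$, for large $a$ we get
$$E[\xi'\phi(\theta+\xi)]\ge\frac{\tau^2}{A}\Big(1-\frac{CT\,E|\xi_0|^3}{a}\Big)\ge\frac{\tau^2}{2A}.$$
Also $E|\phi(\theta+\xi)|^2\le E(1+|\xi|/a)^2/A\le C/A$. Therefore
$$A\,\Delta(\theta)\ge c\tau^2Ew-Cc^2Ew^2\ge c(1-2Cc)\tau^2Ew,$$
and $\delta$ dominates $z$ for small $c>0$. Q.E.D.

## 5. Remarks

The proofs in [N] rest on an inequality $E[wT(w)]\le b\,E[T(w)]$ at $\tau=1$, obtained there by integration by parts in $w$. Here $T$ is a function for which $T(w)/w$ is nonincreasing. For $w\ge0$, the elementary argument in (2.12) derives that inequality from (2.2) alone, so no identity for the distribution of $w$ is required. Theorem 2.1 shows that nothing weaker than (2.2) can suffice. If no nontrivial statistic satisfies it, then no estimator of any form improves on $z$.

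Independence of $z$ and $y$ is used in both directions of the proof. The theorems therefore do not cover nonnormal models in which $z$ and a residual vector are jointly spherical. We also make no claim of sufficiency for nonelliptical errors with unbounded scale.

## References

[N] Note extending Berger (1975) on minimax estimation of location vectors to an unknown scale parameter. This is the source paper; the copy consulted carries no author or title.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41, 642–645.

Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* 3, 1318–1328.

Berger, J. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* 4, 33–50.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

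Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* 27, 11–23.

Bravo, G. and MacGibbon, B. (1988). Improved shrinkage estimators for the mean vector of a scale mixture of normals with unknown variance. *Canad. J. Statist.* 16, 237–245.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*, Vol. 1, 205–230.

Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300, 463–520.

Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.* 4, 22–32.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

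Kalton, N. J. and Verbitsky, I. E. (1999). Nonlinear equations and weighted norm inequalities. *Trans. Amer. Math. Soc.* 351, 3441–3497.

Kubokawa, T., Morita, K., Makita, S. and Nagakura, K. (1993). Estimation of the variance and its applications. *J. Statist. Plann. Inference* 35, 319–333.

Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. *Ann. Statist.* 48, 1052–1071.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 533–547.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. *Ann. Math. Statist.* 30, 970–979.

Tan, M. and Gleser, L. J. (1992). Minimax estimators for location vectors in elliptical distributions with unknown scale parameter and its application to variance reduction in simulation. *Ann. Inst. Statist. Math.* 44, 537–550.
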